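\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm 1}
\newcommand{\cin}{c_{\rm in}}
\newcommand{\cout}{c_{\rm out}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Minimum Width of Deep ReLU CNNs\\ with Zero Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the smallest number of channels with which deep ReLU convolutional neural networks (CNNs) with $3\times3$ kernels, zero padding, and one bias per channel are universal approximators.
The starting point is a decomposition theorem: every real linear map on images with $n$ pixels and $c$ channels is a product of $8n^2+n$ such convolutions with the same $c$ channels, and the order $n^2$ is optimal.
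Combined with a positivity argument for the biases, it shows that on bounded sets CNNs with $c$ channels compute exactly the same functions as fully connected networks of width $cn$.
It follows that the minimum number of channels for $L^p$ approximation of image-to-image maps is $\max\{\cin,\cout\}$, so that a single channel is enough for grayscale images.
For uniform approximation the minimum is $\cin+1$ when there are at most $n$ outputs, and $\max\{2\cin+1,\cout\}$ when $\cout\ge2\cin$.
The results hold in every spatial dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper addresses the minimum width problem for convolutional neural networks (CNNs): if the depth is unrestricted, how many channels are needed to approximate every function of an image? We consider the classic architecture, with $3\times 3$ kernels, zero padding, and biases shared by all pixels of a channel.

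For fully connected networks (FCNs) the problem has been studied extensively~\cite{lu,hs,kl,park,cai,kmp,hwang}. For ReLU networks from $[0,1]^q$ to $\R^m$, the minimum width is $\max\{q,m,2\}$ in $L^p$~\cite{kmp}, and it lies between $q+1$ and $q+m$ in the uniform norm~\cite{hs}. Less is known for CNNs.
In~\cite{hk}, the authors prove that deep narrow CNNs with zero padding are universal among maps from images with $\cin$ channels to images with $\cout$ channels. Their construction reserves separate channels for the input and the output, and so uses at least $\cin+\cout$ channels.
The recent conversion of shallow CNNs into deep narrow ones in~\cite{stier} also sets channels aside for carrying and accumulating.
In~\cite{lsl}, the authors treat shift-invariant and shift-equivariant targets, and find that non-residual networks need two channels in that setting.
In~\cite{flows}, a universality criterion is given for zero-padded convolutions with a shared bias, for flows in continuous time rather than feed-forward networks.
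To our knowledge, the minimum number of channels for classic CNNs with zero padding has remained open.

Our method comes from work on a different question. In~\cite{hlx}, He, Li, and Xu derive approximation rates for two-dimensional CNNs in three steps. They decompose a large kernel into $3\times3$ kernels in a way that respects the padding. They then choose large biases so that the intermediate ReLUs act as the identity, as Zhou~\cite{zhou} does in one dimension. Finally, they import a theorem on FCNs. Their decomposition is a sum over fixed chains of shifts, with one channel for each chain. Channels are introduced there because the single-channel decomposition of~\cite{zhou} depends on factoring polynomials in one variable.

We carry out these three steps without adding any channels.
First, we show that a sum over fixed chains of small kernels can be obtained as the first-order term of a single product. This leads to a decomposition of an arbitrary linear map on images with $n$ pixels into $8n^2+n$ small convolutions. The closest algebraic results are that every complex matrix is a product of Toeplitz matrices~\cite{yl}, or of circulant and diagonal matrices~\cite{hp}. We borrow the use of the differential of the product map from the former, and the alternation between two matrix algebras from the latter. Our factors, however, are real and have a number of parameters that does not grow with $n$.

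Second, we deal with the biases. Under zero padding a large bias produces an offset that varies from pixel to pixel. When each neuron has its own bias, as in the width-preserving transfer theorem of~\cite{chen} for diagonal-plus-low-rank layers, one simply subtracts this offset. With shared biases this is impossible. We remove the offset in $n$ further layers, and keep all intermediate values positive by means of a theorem of Micchelli and Willoughby~\cite{mw}.

Together these steps show that CNNs with $c$ channels and FCNs of width $cn$ form the same function class on bounded sets. Consequently,
\begin{equation}\label{eq:headline}
\text{minimum number of channels}=\left\lceil \frac{\text{minimum width of FCNs}}{n}\right\rceil .
\end{equation}
We evaluate the right-hand side in $L^p$ for all input and output sizes. In the uniform norm we evaluate it unless the output dimension lies strictly between $n$ and $2\cin n$.

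Section~\ref{sec:decomp} contains the decomposition theorem. In Section~\ref{sec:rep}, we prove that the two function classes coincide and that the depth used for each fully connected layer has the optimal order. In Section~\ref{sec:width}, we compute the minimum number of channels and treat other activation functions. Section~\ref{sec:concl} gives concluding remarks.

\section{Decomposition theorem for linear maps on images}\label{sec:decomp}
In this section, we factor an arbitrary linear map into convolutions with small kernels and a fixed number of channels.

Let $\Lambda=\{1,\dots,d_1\}\times\cdots\times\{1,\dots,d_D\}$ be a grid with all $d_\nu\ge2$, and let $n=d_1\cdots d_D$. Square images correspond to $D=2$ and $n=d^2$. An image with $c$ channels is a family $x=(x_i)_{i\in\Lambda}$ with $x_i\in\R^c$, which we regard as an element of $\R^n\otimes\R^c=\R^{cn}$. A \emph{small kernel} with $c$ input and $c'$ output channels is a family of matrices $K_s\in\R^{c'\times c}$ indexed by $s\in\{-1,0,1\}^D$. The corresponding \emph{small convolution} with zero padding is
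\begin{equation}\label{eq:conv}
[K\ast x]_i=\sum_{s\in\{-1,0,1\}^D}K_s\,x_{i+s},\qquad i\in\Lambda,
\end{equation}
where $x_j=0$ for $j\notin\Lambda$. We write $\one\in\R^n$ for the vector of ones.

Let $S_\nu\in\R^{n\times n}$ be the zero-padded shift in direction $\nu$, that is, $[S_\nu x]_i=x_{i+e_\nu}$. For $\theta,t\in(0,\infty)^D$, consider the two single-channel small convolutions
\begin{equation}\label{eq:B}
B_0=\sum_{\nu=1}^D\theta_\nu\left(S_\nu+S_\nu^T\right),\qquad
B_1=\sum_{\nu=1}^D\theta_\nu\left(t_\nu S_\nu+t_\nu^{-1}S_\nu^T\right).
\end{equation}
Put $t^i=t_1^{i_1}\cdots t_D^{i_D}$ and $G=\diag(t^i)_{i\in\Lambda}$. Because the shifts do not wrap around, we have $G^{-1}S_\nu G=t_\nu S_\nu$ and $G^{-1}S_\nu^TG=t_\nu^{-1}S_\nu^T$. Hence
\begin{equation}\label{eq:similar}
B_1=G^{-1}B_0G .
\end{equation}
We begin with the properties of these two matrices that will be needed.

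\begin{lemma}\label{lem:B}
There are $\theta,t\in(0,\infty)^D$ such that the following statements hold.
\begin{enumerate}
\item $B_0$ has simple eigenvalues $\lambda_1<\cdots<\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$, and all entries of $u_n$ are positive.
\item $u_j^TG^{-1}u_k\ne0$ for all $j,k=1:n$.
\item The vectors $\one,B_1\one,\dots,B_1^{n-1}\one$ form a basis of $\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\kappa\in\Lambda$, the discrete sine vector with entries
\begin{equation}
\prod_{\nu=1}^D\sqrt{\frac{2}{d_\nu+1}}\,\sin\frac{\pi\kappa_\nu i_\nu}{d_\nu+1},\qquad i\in\Lambda,
\end{equation}
is an eigenvector of $B_0$ with eigenvalue $2\sum_\nu\theta_\nu\cos\frac{\pi\kappa_\nu}{d_\nu+1}$, and these vectors are orthonormal. The eigenvalues are distinct linear functions of $\theta$. We fix $\theta\in(0,\infty)^D$ outside the finitely many hyperplanes on which two of them agree. The largest eigenvalue belongs to $\kappa=(1,\dots,1)$, whose eigenvector is positive. This gives the first statement.

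Every $u_k$ is nonzero at the corner pixel $i=(1,\dots,1)$. Therefore
\begin{equation}
u_j^TG^{-1}u_k=\sum_{i\in\Lambda}[u_j]_i[u_k]_i\,t^{-i}
\quad\text{and}\quad
u_k^TG\one=\sum_{i\in\Lambda}[u_k]_i\,t^{i}
\end{equation}
are nonzero Laurent polynomials in $t$. We fix $t\in(0,\infty)^D$ at which none of them vanishes, which gives the second statement. By~\eqref{eq:similar}, we have $u_k^TGB_1^j\one=\lambda_k^j\,u_k^TG\one$. For $k=1:n$ and $j=0:n-1$, these numbers form an invertible Vandermonde matrix with its rows multiplied by nonzero constants. This gives the third statement.
\end{proof}

From now on, $\theta$ and $t$ are fixed. For $B\in\{B_0,B_1\}$, the spectral projection belonging to $\lambda_k$ is
\begin{equation}\label{eq:lagrange}
E_k(B)=\frac1{\omega_k}\prod_{j\ne k}(B-\lambda_jI),\qquad \omega_k=\prod_{j\ne k}(\lambda_k-\lambda_j)\ne0 .
\end{equation}
Given the number of channels $c$, we introduce the algebra
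\begin{equation}\label{eq:algebra}
\mathcal A(B)=\Big\{\sum_{k=1}^nE_k(B)\otimes M_k~:~M_k\in\R^{c\times c}\Big\}.
\end{equation}
Its elements have the same form as the decomposition in~\cite{hlx}. Each term is a chain of small convolutions that does not depend on the target, followed by a coefficient that does. Storing the terms separately would take $cn$ channels. The next lemma replaces the sum by one product with $c$ channels.

\begin{lemma}\label{lem:interp}
Let $B\in\{B_0,B_1\}$, $X\in\mathcal A(B)$, and $\eta>0$. Then there are $\gamma>0$ and $Z_1,\dots,Z_n\in\R^{c\times c}$ with $\|Z_j\|<\eta$ such that
\begin{equation}\label{eq:interp}
X=\gamma\,F_n\cdots F_1,\qquad F_j=(B-\lambda_jI)\otimes I_c+I\otimes Z_j .
\end{equation}
In particular, $X$ is a product of $n$ small convolutions with $c$ channels.
\end{lemma}
\begin{proof}
For any $Z=(Z_1,\dots,Z_n)$, we have $F_n\cdots F_1=\sum_kE_k(B)\otimes\Phi_k(Z)$, where
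\begin{equation}
\Phi_k(Z)=\big((\lambda_k-\lambda_n)I_c+Z_n\big)\cdots\big((\lambda_k-\lambda_1)I_c+Z_1\big).
\end{equation}
The factor with index $k$ is $Z_k$ itself, so
\begin{equation}
\Phi_k(Z)=\omega_kZ_k+O(\|Z\|^2).
\end{equation}
Thus the map $\Phi=(\Phi_1,\dots,\Phi_n)$ vanishes at $0$ and has an invertible differential there. By the inverse function theorem, the image of $\{Z:\max_j\|Z_j\|<\eta\}$ contains a neighborhood of $0$. Write $X=\sum_kE_k(B)\otimes M_k$. For large $\gamma$ this neighborhood contains $\gamma^{-1}(M_1,\dots,M_n)$, which proves~\eqref{eq:interp}. Each $F_j$ is a small convolution, and $\gamma$ can be absorbed into $F_n$.
\end{proof}

Next, we combine the two algebras. Let $U=(u_1,\dots,u_n)$. For the rest of this section we write all matrices in the basis formed by the columns of $U\otimes I_c$, and we divide them into $n\times n$ blocks of size $c\times c$. In this basis, $\mathcal A(B_0)$ is the algebra $\mathcal D$ of all block diagonal matrices. By~\eqref{eq:similar}, $\mathcal A(B_1)$ is
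\begin{equation}
\mathcal D'=(V^{-1}\otimes I_c)\,\mathcal D\,(V\otimes I_c),\qquad V=U^TGU .
\end{equation}
All entries of $V^{-1}=U^TG^{-1}U$ are nonzero by Lemma~\ref{lem:B}. Let
\begin{equation}
\mathcal W=\mathcal D\,(\mathcal D'\mathcal D)^n
\end{equation}
be the set of products of $2n+1$ matrices taken alternately from $\mathcal D$ and $\mathcal D'$. Note that $\mathcal D\mathcal W\mathcal D=\mathcal W$.

\begin{lemma}\label{lem:triangular}
$\mathcal W$ contains every invertible upper or lower triangular matrix in $\R^{cn\times cn}$.
\end{lemma}
\begin{proof}
We first show that $\mathcal W$ contains a neighborhood of the identity. The element of $\mathcal D'$ with parameters $M_1,\dots,M_n$ has the blocks
\begin{equation}
X_{jl}=\sum_{k=1}^n[V^{-1}]_{jk}\,M_k\,[V]_{kl}.
\end{equation}
Fix $j$. Since $V$ is invertible and every $[V^{-1}]_{jk}$ is nonzero, the map from $(M_1,\dots,M_n)$ to the $j$-th block row of $X$ is a linear bijection. For $Y\in\R^{cn\times cn}$, let $X^j(Y)$ be the element of $\mathcal D'$ that has the same $j$-th block row as $Y$. It depends linearly on $Y$. Let $Y_{\rm d}\in\mathcal D$ be the block diagonal part of $Y$.

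For $\varepsilon>0$, let $\Delta_j\in\mathcal D$ have $\varepsilon I_c$ as its $j$-th diagonal block and $I_c$ as its other diagonal blocks. Define
\begin{equation}
\Psi_\varepsilon(Y)=(I+Y_{\rm d})\prod_{j=1}^n\Delta_j^{-1}\big(I+\varepsilon X^j(Y)\big)\Delta_j .
\end{equation}
Merging adjacent block diagonal factors shows that $\Psi_\varepsilon(Y)\in\mathcal W$. We have $\Psi_\varepsilon(0)=I$, and the differential at $0$ is
\begin{equation}\label{eq:differential}
Y\longmapsto Y_{\rm d}+\sum_{j=1}^n\varepsilon\,\Delta_j^{-1}X^j(Y)\Delta_j .
\end{equation}
In the $j$-th summand, the blocks $(j,l)$ with $l\ne j$ are equal to $Y_{jl}$. Every other block carries a factor $\varepsilon$ or $\varepsilon^2$. Hence the linear map~\eqref{eq:differential} tends to the identity map as $\varepsilon\to0$. We fix $\varepsilon$ for which it is invertible. By the inverse function theorem, the image of $\Psi_\varepsilon$ contains a neighborhood of $I$.

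Now let $T$ be invertible and upper triangular. All diagonal matrices belong to $\mathcal D$, so we may assume that the diagonal entries of $T$ are $1$. With $\Gamma=\diag(\delta,\delta^2,\dots,\delta^{cn})$, we have
\begin{equation}
[\Gamma^{-1}T\Gamma]_{pq}=\delta^{q-p}[T]_{pq},
\end{equation}
so $\Gamma^{-1}T\Gamma\to I$ as $\delta\to0$. For small $\delta>0$ this gives $T\in\Gamma\mathcal W\Gamma^{-1}\subset\mathcal W$. For lower triangular $T$, we let $\delta\to\infty$ instead.
\end{proof}

We can now prove the decomposition theorem.

\begin{theorem}\label{thm:decomp}
Let $c\ge1$ and $W\in\R^{cn\times cn}$. Then there are $L_0=8n^2+n$ real small kernels $K^1,\dots,K^{L_0}$, each with $c$ input and $c$ output channels, such that
\begin{equation}
Wx=K^{L_0}\ast\big(\cdots\ast(K^2\ast(K^1\ast x))\big),\qquad\forall x\in\R^{cn}.
\end{equation}
\end{theorem}
\begin{proof}
We use the known fact~\cite{vw} that every invertible matrix $P$ is a product of an upper, a lower, and an upper triangular matrix, and we recall the argument. For each $j$, choose rows $i_1<\dots<i_j$ in which the first $j$ columns of $P$ form an invertible matrix. The matrix with rows $e_{i_1}^T,\dots,e_{i_j}^T,0,\dots,0$ is upper triangular. Hence the $j$-th leading principal minor of $TP$ is a nonzero polynomial on the space of upper triangular matrices $T$. Some $T$ makes all these minors nonzero. Then $T$ is invertible and $TP$ has an LU factorization, which proves the fact. By transposition, it also holds with the words upper and lower exchanged.

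Let $r$ be the rank of $W$, and write $W=P\Pi Q$ with $P,Q$ invertible and $\Pi=\diag(I_r,0)$. For a triangular matrix $T$, put $\widehat T=\diag(T_{[r]},I)$, where $T_{[r]}$ is the leading $r\times r$ submatrix. Then $T\Pi=\Pi\widehat T$ if $T$ is upper triangular, and $\Pi T=\widehat T\Pi$ if $T$ is lower triangular. Factor
\begin{equation}
P=T_1T_2T_3,\qquad \widehat T_3Q=T_4T_5T_6,
\end{equation}
where $T_1,T_3,T_5$ are upper triangular and $T_2,T_4,T_6$ are lower triangular. It follows that
\begin{equation}
W=T_1\,(T_2\widehat T_4)\,\Pi\,T_5\,T_6 .
\end{equation}
Apart from $\Pi\in\mathcal D$, this is a product of four invertible triangular matrices. Lemma~\ref{lem:triangular} gives $W\in\mathcal D(\mathcal D'\mathcal D)^{4n}$. Thus $W$ is a product of $8n+1$ elements of $\mathcal A(B_0)\cup\mathcal A(B_1)$, and each of them is a product of $n$ small convolutions by Lemma~\ref{lem:interp}.
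\end{proof}

\begin{remark}
For $c=1$ and $D=2$, Theorem~\ref{thm:decomp} applies in particular to convolution with any large kernel. This is consistent with the irreducibility of most polynomials in two variables. On a finite grid with zero padding, small convolutions need not commute, and composing them is different from multiplying their polynomials.
\end{remark}

\section{Representation theorem for narrow CNNs}\label{sec:rep}
In this section, we identify the functions computed by deep ReLU CNNs with a given number of channels.

Let $\sigma(t)=\max\{0,t\}$. A CNN with input $f^0(x)=x\in\R^{\cin n}$ has hidden layers
\begin{equation}\label{eq:cnn}
f^\ell(x)=\sigma\big(K^\ell\ast f^{\ell-1}(x)+\one\otimes b^\ell\big),\qquad \ell=1:L,
\end{equation}
where $L\ge1$, $K^\ell$ is a small kernel with $c_\ell$ output channels, and $b^\ell\in\R^{c_\ell}$. We say that it has at most $c$ channels if $c_\ell\le c$ for $\ell=1:L$. Its output $f(x)\in\R^m$ takes one of two forms.
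\begin{description}
\item[Dense output:] $f(x)=Af^L(x)+\alpha$ with $A\in\R^{m\times c_Ln}$ and $\alpha\in\R^m$.
\item[Convolutional output:] $f(x)=K^{L+1}\ast f^L(x)+\one\otimes b^{L+1}$, where $K^{L+1}$ is a small kernel with $\cout$ output channels and $m=\cout n$.
\end{description}
An FCN of width at most $w$ with $H\ge1$ hidden layers is a function
\begin{equation}\label{eq:fcn}
g=\mathsf A_{H+1}\circ\sigma\circ\mathsf A_H\circ\cdots\circ\sigma\circ\mathsf A_1,
\end{equation}
where the maps $\mathsf A_h$ are affine and $\mathsf A_1,\dots,\mathsf A_H$ have at most $w$ outputs each.

To pass from Theorem~\ref{thm:decomp} to networks, we have to create a different bias at each pixel while keeping every intermediate value positive. We rely on the following result, which is also used in the study of hitting times of Markov chains~\cite{fill}.

\begin{theorem}[\cite{mw}]\label{thm:mw}
Let $A\in\R^{n\times n}$ be symmetric with nonnegative entries and with eigenvalues $\mu_1\le\cdots\le\mu_n$. Then $(A-\mu_1I)\cdots(A-\mu_jI)$ has nonnegative entries for each $j=1:n$.
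\end{theorem}

It yields a factorization of the identity with two additional properties.

\begin{lemma}\label{lem:loop}
There are single-channel small convolutions $F_1,\dots,F_n$ such that
\begin{enumerate}
\item $F_n\cdots F_1=I$;
\item all entries of $F_j\cdots F_1\one$ are positive for $j=1:n-1$;
\item the vectors $p_j=F_n\cdots F_{j+1}\one$ for $j=1:n-1$, together with $p_n=\one$, form a basis of $\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider $F_j=B_1-\lambda_jI+z_jI$ with $z\in\R^n$. We first check the second and third properties at $z=0$. By~\eqref{eq:similar} and Theorem~\ref{thm:mw}, the matrix
\begin{equation}
P_j=\prod_{i=1}^j(B_1-\lambda_iI)=G^{-1}\Big(\prod_{i=1}^j(B_0-\lambda_iI)\Big)G
\end{equation}
has nonnegative entries. If $j<n$, it multiplies the positive vector $G^{-1}u_n$ by the positive number $\prod_{i\le j}(\lambda_n-\lambda_i)$. Hence $P_j$ has no zero row, and $P_j\one$ is positive. The vectors $p_1,\dots,p_n$ are obtained by applying to $\one$ monic polynomials in $B_1$ of degrees $n-1,\dots,0$. They form a basis by the third statement of Lemma~\ref{lem:B}.

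Both properties persist when $\max_j|z_j|<\eta$ for some $\eta>0$. Lemma~\ref{lem:interp} with $c=1$, $B=B_1$, and $X=I$ provides such a $z$ and a number $\gamma>0$ with $\gamma F_n\cdots F_1=I$. Replacing $F_n$ by $\gamma F_n$ gives the first property and preserves the other two.
\end{proof}

The next lemma realizes any affine map while the intermediate values stay in the region where ReLU is the identity. We put
\begin{equation}
L_*=8n^2+2n .
\end{equation}

\begin{lemma}\label{lem:affine}
For every $W\in\R^{cn\times cn}$, there are small kernels $K^1,\dots,K^{L_*}$ with $c$ input and $c$ output channels that have the following property. For any $\beta\in\R^{cn}$, any bounded set $\Omega\subset\R^{cn}$, and any $R\ge0$, there are biases $b^\ell\in\R^c$ such that the sequence
\begin{equation}\label{eq:z}
z^0=x,\qquad z^\ell=K^\ell\ast z^{\ell-1}+\one\otimes b^\ell
\end{equation}
satisfies $z^{L_*}=Wx+\beta$, and all entries of $z^1,\dots,z^{L_*-1}$ are at least $R$ for $x\in\Omega$.
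\end{lemma}
\begin{proof}
We take $K^1,\dots,K^{L_0}$ from Theorem~\ref{thm:decomp}. For $j=1:n$, we let $K^{L_0+j}$ be the kernel of $F_j\otimes I_c$, with $F_j$ as in Lemma~\ref{lem:loop}.

As in~\cite{zhou,hlx}, we choose $b^1,\dots,b^{L_0-1}$ one after another, each so large that the entries of the corresponding $z^\ell$ are at least $R$ on $\Omega$. Let $e\in\R^c$ be the vector of ones, and put $b^{L_0}=Me$ with $M$ to be chosen later. Then
\begin{equation}
z^{L_0}=Wx+v+M\,\one\otimes e,
\end{equation}
where $v\in\R^{cn}$ depends on neither $x$ nor $M$. Since $p_1,\dots,p_n$ form a basis, there are $h_1,\dots,h_n\in\R^c$, independent of $M$, with
\begin{equation}
\beta-v=\sum_{j=1}^np_j\otimes h_j .
\end{equation}
We set $b^{L_0+j}=h_j$ for $j=1:n-1$ and $b^{L_*}=h_n-Me$. Because $F_n\cdots F_1=I$, we obtain
\begin{equation}
z^{L_*}=z^{L_0}+\sum_{j=1}^np_j\otimes h_j-M\,\one\otimes e=Wx+\beta
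\end{equation}
for every value of $M$. On the other hand, for $j=0:n-1$ we have
\begin{equation}
z^{L_0+j}=M\,(F_j\cdots F_1\one)\otimes e+y^j(x),
\end{equation}
where $y^j$ is an affine map independent of $M$, and the empty product is $I$. The coefficient of $M$ is a positive vector by Lemma~\ref{lem:loop}, and $y^j$ is bounded on $\Omega$. A sufficiently large $M$ therefore makes all these entries at least $R$.
\end{proof}

This brings us to the representation theorem.

\begin{theorem}\label{thm:rep}
Let $\Omega\subset\R^{\cin n}$ be bounded and let $c\ge\cin$. In the case of convolutional output, assume also that $c\ge\cout$. Then a function $f:\Omega\to\R^m$ is computed by a ReLU CNN with at most $c$ channels if and only if it is computed by a ReLU FCN of width at most $cn$. If the FCN has $H$ hidden layers, the CNN can be chosen with at most
\begin{equation}
(H+1)(8n^2+2n)
\end{equation}
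convolutional layers.
\end{theorem}
\begin{proof}
The $\ell$-th layer in~\eqref{eq:cnn} has $c_\ell n\le cn$ neurons, so every such CNN is an FCN of width at most $cn$.

Conversely, let $g$ be as in~\eqref{eq:fcn}. By adding neurons with zero outgoing weights, we may assume that each hidden layer has exactly $cn$ neurons, which we arrange as an image with $c$ channels. We also append $c-\cin$ zero channels to the input. This costs no layer, since it amounts to deleting the corresponding columns of the first kernel. Now $\mathsf A_1,\dots,\mathsf A_H$ are affine maps of $\R^{cn}$, and the input of each one ranges over a bounded set.

We apply Lemma~\ref{lem:affine} with $R=0$ to each of these maps. Inserting $\sigma$ after each of the first $L_*-1$ steps in~\eqref{eq:z} changes nothing, and inserting it after the last step gives $\sigma\circ\mathsf A_h$. Thus $HL_*$ layers of the form~\eqref{eq:cnn} compute the last hidden layer of $g$.

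For dense output, we finish with $\mathsf A_{H+1}$. For convolutional output, we append $c-\cout$ zero channels to the output of $\mathsf A_{H+1}$ and apply Lemma~\ref{lem:affine} once more. This time we omit the final activation and delete the extra output channels from the final kernel and bias.
\end{proof}

A fully connected layer of width $cn$ has $c^2n^2$ weights. The $L_*$ layers that replace it have $3^Dc^2(8n^2+2n)$ weights, so the number of parameters grows only by a factor bounded in terms of $D$. The next theorem shows that the depth $L_*$ can be improved by at most such a factor.

\begin{theorem}\label{thm:lower}
Let $\Omega\subset\R^{cn}$ have nonempty interior. Suppose that every linear map of $\R^{cn}$ is computed on $\Omega$ by a ReLU CNN with convolutional output, at most $c$ channels, and at most $L$ convolutional layers. Then $L\ge n^2/3^D$. The same bound holds for the number of factors in any decomposition as in Theorem~\ref{thm:decomp}.
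\end{theorem}
\begin{proof}
Suppose that a network with $k\le L$ convolutional layers computes $W$. We may assume that all its layers have $c$ channels. We go through its neurons in order, starting from an open ball in $\Omega$. The input of the current neuron is affine on the current ball. It is either identically zero or has a constant sign on a smaller ball, to which we pass. On the final ball each activation acts as a diagonal matrix $\Sigma_\ell$ with entries in $\{0,1\}$. Thus
\begin{equation}
W=C_k\Sigma_{k-1}C_{k-1}\cdots\Sigma_1C_1,
\end{equation}
where the $C_\ell$ are small convolutions. Hence $\R^{cn\times cn}$ is covered by finitely many polynomial images of spaces of dimension at most $3^Dc^2L$. Such images have measure zero unless $3^Dc^2L\ge c^2n^2$. The last statement is the case in which every $\Sigma_\ell$ is the identity.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rep} also holds for padding by any fixed constant. This only adds to each step of~\eqref{eq:z} a vector that is independent of $x$ and of the biases, and the choice of $h_1,\dots,h_n$ absorbs it. For convolutional output, the theorem fails with periodic, reflection, or replication padding, because such networks send spatially constant images to spatially constant images.
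\end{remark}

\section{Minimum number of channels for universal approximation}\label{sec:width}
In this section, we use Theorem~\ref{thm:rep} to compute the minimum number of channels.

For $1\le p<\infty$, let $w_p(q,m)$ be the least $w$ such that FCNs of width at most $w$ are dense in $L^p([0,1]^q;\R^m)$. Let $w_\infty(q,m)$ be defined in the same way for $C([0,1]^q;\R^m)$ with the uniform norm. Given the grid, $\cin$, $m$, and the form of the output, let $c^{\min}_p$ be the least $c$ such that CNNs with at most $c$ channels are dense in the corresponding space with $q=\cin n$.

\paragraph{ReLU networks.} We recall the following results for FCNs.

\begin{theorem}[\cite{hs,kmp}]\label{thm:known}
For the ReLU activation function,
\begin{enumerate}
\item $w_p(q,m)=\max\{q,m,2\}$ for $1\le p<\infty$~\cite{kmp};
\item $q+1\le w_\infty(q,m)\le q+m$~\cite{hs};
\item $w_\infty(q,m)\ge m+1$ if $q<m\le2q$~\cite{kmp}.
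\end{enumerate}
\end{theorem}

For large $m$, Hwang~\cite{hwang} bounds $w_\infty(q,m)$ by $\max\{2q+1,m\}$ plus a constant that depends on the activation, using Whitney's embedding theorem. In~\eqref{eq:headline} a single extra neuron can cost a whole channel, so we need a version without this constant when $m\ge2q+2$. It follows by combining the embedding idea with the max-min strings of~\cite{hs}. A \emph{max-min string} on $\R^k$ is a function obtained from an affine function by finitely many steps $g\mapsto\max\{g,l\}$ or $g\mapsto\min\{g,l\}$ with $l$ affine. It is proved in~\cite{hs} that max-min strings are dense in $C(X;\R)$ for every compact set $X\subset\R^k$.

\begin{lemma}\label{lem:whitney}
For the ReLU activation function, $w_\infty(q,m)\le\max\{2q+2,m\}$.
\end{lemma}
\begin{proof}
Put $w=\max\{2q+2,m\}$, and call a map on $[0,1]^q$ \emph{computable} if it is given by an FCN of width at most $w$. Let $f=(f_1,\dots,f_m)$ be continuous and let $\varepsilon>0$. By appending zero components to $f$, we may assume that $m\ge2q+1$.

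Suppose that $\varphi:[0,1]^q\to\R^k$ is computable and injective, with $k<w$. We claim that one can append to $\varphi$ a component that is uniformly within $\varepsilon$ of any given $f_j$, so that the result is computable. Indeed, $f_j\circ\varphi^{-1}$ is continuous on the compact image of $\varphi$, so it can be approximated by a max-min string. Moreover,
\begin{equation}
\max\{y,l(u)\}=l(u)+\sigma(y-l(u)),\qquad \min\{y,l(u)\}=l(u)-\sigma(l(u)-y),
\end{equation}
and $u=\sigma(u+M)-M$ on a bounded set when $M$ is large. Hence each step of the string can be carried out, while keeping $u\in\R^k$, by one hidden layer of width $k+1$. This proves the claim.

We now construct, for $j=0:2q+1$, a computable injective map $\varphi^j:[0,1]^q\to\R^{2q+1}$ whose last $j$ components approximate $f_1,\dots,f_j$ with uniform error less than $\varepsilon$. Take $\varphi^0(x)=(x,0)$. Given $\varphi^j$ with $j\le2q$, append an approximation of $f_{j+1}$, and write the resulting injective map as $(\psi_0,\psi)$ with values in $\R\times\R^{2q+1}$. For $v\in\R^{2q+1}$, the computable map $\psi+\psi_0v$ is injective unless
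\begin{equation}
v=-\frac{\psi(x)-\psi(x')}{\psi_0(x)-\psi_0(x')}
\end{equation}
for some $x,x'$ with $\psi_0(x)\ne\psi_0(x')$. These vectors form a locally Lipschitz image of a subset of $\R^{2q}$, which has measure zero in $\R^{2q+1}$. We take $\varphi^{j+1}=\psi+\psi_0v$ with $v$ outside this set and so small that the errors remain below $\varepsilon$.

Finally, we append approximations of $f_{2q+2},\dots,f_m$ to $\varphi^{2q+1}$, one at a time.
\end{proof}

Combining these results with Theorem~\ref{thm:rep}, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Consider deep ReLU CNNs with small kernels and zero padding on a grid with $n$ pixels, with $\cin$ input channels and with dense or convolutional output of dimension $m$. Then
\begin{equation}\label{eq:main}
c^{\min}_p=\left\lceil\frac{w_p(\cin n,m)}{n}\right\rceil,\qquad 1\le p\le\infty .
\end{equation}
In particular,
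\begin{equation}\label{eq:values}
c^{\min}_p=
\begin{cases}
\max\{\cin,\lceil m/n\rceil\}, & \text{if } p<\infty,\\
\cin+1, & \text{if } p=\infty \text{ and } m\le n,\\
\max\{2\cin+1,\lceil m/n\rceil\}, & \text{if } p=\infty \text{ and } m\ge2\cin n .
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Put $q=\cin n$ and $w=w_p(q,m)$. If CNNs with at most $c$ channels are dense, then so are FCNs of width at most $cn$, and hence $cn\ge w$. Conversely, let $c=\lceil w/n\rceil$. Uniform density implies density in $L^1$, so the first statement of Theorem~\ref{thm:known} gives $w\ge\max\{q,m\}$ for every $p$. Thus $c$ satisfies the assumptions of Theorem~\ref{thm:rep}, and every FCN of width at most $w$ agrees on the cube with a CNN that has at most $c$ channels. This proves~\eqref{eq:main}.

The first case of~\eqref{eq:values} follows from Theorem~\ref{thm:known}, since $q\ge2$. In the second case, the same theorem gives $\cin n<w\le(\cin+1)n$. In the third case, we have $w\ge\max\{2q+1,m\}$: for $m=2q$ this is the third statement of Theorem~\ref{thm:known}, and for $m>2q$ it follows from $w\ge m$. Lemma~\ref{lem:whitney} gives $w\le\max\{2q+2,m\}$. Since $n\ge2$, both $(2q+1)/n$ and $(2q+2)/n$ round up to $2\cin+1$, and the two bounds yield the same value.
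\end{proof}

For example, consider $32\times32$ color images and a dense output with at most $1024$ components. Then exactly three channels are needed in $L^p$, and exactly four in the uniform norm. For grayscale inputs and convolutional output, \eqref{eq:values} covers every case.

\begin{corollary}
Let $\cin=1$, and let the output be convolutional with $\cout$ channels. Then $c_p^{\min}=\cout$ for $p<\infty$, and
\begin{equation}
c^{\min}_\infty=
\begin{cases}
\cout+1, & \text{if } \cout\le2,\\
\cout, & \text{if } \cout\ge3 .
\end{cases}
\end{equation}
In particular, single-channel ReLU CNNs with $3\times3$ kernels, which have ten parameters per layer, are dense in $L^p([0,1]^{d\times d};\R^{d\times d})$ for all $d\ge2$ and $1\le p<\infty$.
\end{corollary}

\paragraph{Other activation functions.} Lemma~\ref{lem:affine} does not involve the activation function, so the argument extends beyond ReLU. In the next theorem, the first condition covers leaky ReLU, ELU, GELU, SiLU, and softplus, and the second covers $\tanh$.

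\begin{theorem}\label{thm:other}
Let $\sigma:\R\to\R$ be continuous, and assume that one of the following holds:
\begin{enumerate}
\item $\sigma(t)-t\to0$ as $t\to+\infty$;
\item $\sigma$ is differentiable at some $t_0$ with $\sigma(t_0)=0$ and $\sigma'(t_0)\ne0$.
\end{enumerate}
Let $\Omega$ and $c$ be as in Theorem~\ref{thm:rep}. Then CNNs with at most $c$ channels and FCNs of width at most $cn$, both with activation $\sigma$, have the same closure in the uniform norm on $\Omega$. Moreover, \eqref{eq:main} holds for $\sigma$, where both sides may be infinite.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:rep}. Since $\sigma$ is uniformly continuous on bounded sets, it is enough to approximate each affine map uniformly on bounded sets by the recursion~\eqref{eq:z} with activations inserted after its first $L_*-1$ steps.

Under the first condition, put $\rho(R)=\sup_{t\ge R-1}|\sigma(t)-t|$. As long as the accumulated error in each entry is at most $1$, an inserted activation adds an error of at most $\rho(R)$. The kernels in Lemma~\ref{lem:affine} do not depend on $R$, so these errors are amplified by at most a fixed constant. The total error therefore tends to zero as $R\to\infty$.

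Under the second condition, the function
\begin{equation}
u\longmapsto\frac{\sigma(t_0+\delta u)}{\delta\,\sigma'(t_0)}
\end{equation}
tends to the identity uniformly on bounded sets as $\delta\to0$. We insert it after each intermediate step. The inner scaling and the constant $t_0$ are absorbed into the preceding kernel and bias, and the outer scaling is absorbed into the following kernel.

Finally, the lower bound $w_p(q,m)\ge\max\{q,m\}$ holds for every activation function~\cite{cai}. Hence the proof of~\eqref{eq:main} applies without change.
\end{proof}

\section{Conclusion}\label{sec:concl}
We showed that every linear map on images is a product of zero-padded $3\times3$ convolutions with no additional channels, and that shared biases can produce an arbitrary bias at each pixel. As a result, deep ReLU CNNs with $c$ channels on $n$ pixels compute the same functions on bounded sets as deep ReLU FCNs of width $cn$, with a comparable number of parameters per fully connected layer. This determines the minimum number of channels for $L^p$ approximation in all cases, and for uniform approximation when $m\le n$ or $m\ge2\cin n$.

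For uniform approximation with $n<m<2\cin n$, formula~\eqref{eq:main} remains exact, but we have not evaluated it, since it depends on the minimum width of FCNs in that range. Our construction also gives no bound on the size of the weights and biases, and it makes no claim about training. It would be interesting to determine the depth required under a bound on the weights, and to find the best constant between the bounds $n^2/3^D$ and $8n^2+n$ for the decomposition theorem.

\end{document}
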